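# Sequencing One-to-Many Bargaining: Factorial Lower Bounds for Dynamic and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Wi-Fi deployment model of Yu, Cheung, and Huang, a mobile network operator (MNO) chooses the sequence in which it bargains with $N$ venue owners (VOs). Their sequencing algorithm takes order $2^N N!$ steps in the worst case. We remove the factor $2^N$ and show that dynamic and linear programming cannot save another exponential factor. Every monotone dynamic program, and every linear program with the welfare in its objective, needs size $N!/2^{o(N)}$ in the worst case to compute the exact optimal payoff. This bound is unconditional and holds with a single time period. For unrestricted deterministic algorithms, time $N!/2^{\log^7 N}$ times a polynomial in the input length would imply that NEXP has no polynomial-size formulas. Finally, with exponentially many periods, rules that prune sequences according to a small number of VO types must keep $N^{\Omega(N)}$ sequences to guarantee any fixed fraction above one half of the optimum.

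## 1 Introduction

### 1.1 Motivation

Yu, Cheung, and Huang [1] model an MNO that negotiates Wi-Fi deployments with VOs one at a time under the Nash bargaining solution. They show that deployment costs make the MNO's payoff depend on the bargaining sequence. Their *Optimal VO Bargaining Sequencing* (OVBS) algorithm divides the VOs into three types, fixes the positions of types 1 and 3, and tries every order of the type 2 VOs.

In [1, Section 5.3], they argue from an example that further pruning is difficult, but they give no lower bound. A large improvement is conceivable. For the traveling salesman problem and many scheduling problems, dynamic programming over subsets replaces $N!$ by $2^N\mathrm{poly}(N)$ [2]. We ask whether anything similar is possible for bargaining.

### 1.2 Our Work

Our contributions are as follows.

- *A faster implementation:* Sharing work between sequences reduces the worst-case number of steps of OVBS from $\Theta(2^N N!)$ to $O(N!)$ (Proposition 2).

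- *Instances with prescribed optimal sequences:* Any satisfiable logarithmic-depth Boolean condition on the order of $n$ VOs can be imposed on all optimal sequences by adding $O(\log^5 n)$ VOs. One period, a piecewise-linear benefit function, and type 2 VOs suffice (Theorem 1).

- *A nearly matching unconditional lower bound:* Exact monotone dynamic programs and linear formulations need size $N!/2^{o(N)}$, even with one period (Theorem 2).

- *A barrier for unrestricted algorithms:* An exact deterministic algorithm that beats $N!$ by a factor $2^{\log^7 N}$, up to a polynomial in the input length, would give superpolynomial formula lower bounds for NEXP (Theorem 3).

- *A lower bound for approximate pruning:* When up to $2^N$ periods are allowed, type-based rules such as OVBS need $N^{\Omega(N)}$ candidates for any fixed guarantee above $1/2$ (Theorem 4).

### 1.3 Literature Review

#### 1.3.1 Bargaining Sequences

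The closest work is [1]. Without cooperation costs, the buyer's payoff does not depend on the sequence [3], [4]. Münster and Reisinger [5] study how bargaining strengths determine the preferred sequence. These works characterize good sequences, whereas we bound the effort needed to find them.

#### 1.3.2 Complexity of Ordering Problems

Agrawal, Sethuraman, and Zhang [6] prove that choosing the order in optimal stopping is NP-hard. Kim and Gonçalves [7] exclude $2^{o(N\log N)}$ time for permutation constraint satisfaction under the Exponential Time Hypothesis. Refutations of that hypothesis were announced in October 2026 [8], [9], and we do not use it.

Simulating random bits by highly rewarded arrivals is an idea from Papadimitriou *et al.* [10]. Theorem 3 follows the approach to barriers of Abboud *et al.* [11] and uses a theorem of Williams [12].

#### 1.3.3 Lower Bounds for Linear Programs

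We use Yannakakis's factorization argument [13] and a large-alphabet form of the matrix of Fiorini *et al.* [14]. Our analysis of this matrix adapts the information-theoretic method of [15], [16], the lopsided disjointness argument of [17], and the conditioning of [18]. The passage from dynamic to linear programs follows [19]. The main new ingredient is Theorem 1, which embeds the matrix in a bargaining problem while using nearly all $\log N!$ bits of the sequence.

Section 2 gives the model, and Section 3 the upper bound. Section 4 presents the construction. Sections 5 and 6 treat exact and approximate sequencing. All proofs are in the appendices.

## 2 System Model

### 2.1 Basic Settings

There are $N$ VOs and $T$ periods. VO $v$ has offloaded traffic $X_v^t\ge0$ in period $t$ and net benefit $Q_v\in\mathbb R$. Deploying Wi-Fi at a set $S$ of venues gives welfare
$$\Psi(S)=\sum_{t=1}^T f_t\Big(\sum_{v\in S}X_v^t\Big)+\sum_{v\in S}Q_v.$$
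Each *benefit function* $f_t$ is increasing and concave, with $f_t(0)=0$. VO $v$ has *type 2* if $Q_v<0\le\Psi(\{v\})$.

We drop the index $t$ when $T=1$. We write $a(S)=\sum_{v\in S}a_v$ for any weights $a_v$, and $l|_V$ for the restriction of a sequence $l$ to a set $V$. The indicator of a statement $E$ is $[E]$. Logarithms have base 2.

### 2.2 MNO's Payoff and the Selection Game

For any set function $g$ on $V$ and any sequence $l$ of $V$, put $W_{|V|}=g$ and
$$W_{i-1}(S)=\tfrac12W_i(S)+\tfrac12\max\{W_i(S),\,W_i(S\cup\{l_i\})\}\tag{1}$$
for $S\subseteq\{l_1,\dots,l_{i-1}\}$. Let $U(g,l)=W_0(\emptyset)$.

By [1, Lemma 1], whose value functions differ from ours by $Q(S)$, the MNO's payoff is $U_0^l=U(\Psi,l)$. We write $U_0^{\max}=\max_lU_0^l$.

Equation (1) is the Bellman equation of a *selection game*. The VOs arrive in order $l$, and each is independently available with probability $1/2$. A player irrevocably accepts or rejects each available VO, and receives $g(S)$ for the final accepted set $S$. This gives two facts.

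- **(P1)** $U(g,l)$ is monotone in $g$ and commutes with increasing affine maps. VOs on which $g$ does not depend can be deleted.
- **(P2)** If adding $v$ never decreases $g$, the player loses nothing by accepting $v$ whenever it is available.

### 2.3 Dynamic and Linear Programs

Fix the parameters $X_v^t$ and $Q_v$, and regard $\Psi\in\mathbb R^{2^N}$ as varying with the benefit functions. The programs below may depend arbitrarily on the fixed parameters.

**Definition 1.** A *monotone dynamic program* is a fixed list of steps. Each step computes an affine function of $\Psi$, a nonnegative linear combination of earlier values, or the maximum of two earlier values. The last value must equal $U_0^{\max}$ for all benefit functions. The *size* is the number of maximum steps.

**Definition 2.** A *linear formulation* consists of a polyhedron $P$ and an objective $\omega(y,\Psi)$, affine in each argument, such that $\max_{y\in P}\omega(y,\Psi)=U_0^{\max}$ for all benefit functions. The *size* is the number of inequalities describing $P$. Variables and equations are not counted.

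Definition 1 covers the search performed by OVBS, written in the form (1), and recursions of the Held–Karp kind.

**Proposition 1.** *A monotone dynamic program of size $R$ yields a linear formulation of size at most $2R$ with the same value for every $\Psi$.*

## 3 A Faster Implementation of OVBS

When all VOs have type 2, OVBS evaluates (1) at $2^N-1$ states for each of $N!$ sequences. However, $W_i$ depends only on the last $N-i$ entries of the sequence, so much of this work is repeated.

**Proposition 2.** *For all parameters, there is a monotone dynamic program of size less than $9\cdot N!$. It uses the $2^N$ welfare values and $O(N!)$ arithmetic operations.*

## 4 Instances with Prescribed Optimal Sequences

### 4.1 An Example

The selection game can test which of two VOs comes first. Write $u\prec v$ if $u$ precedes $v$.

**Example 1.** Let $\theta_{uv}(S)$ be $4$ if $S=\{u,v\}$, be $0$ if $S\in\{\emptyset,\{u\}\}$, and be $-4$ otherwise. Accepting a third VO never helps. If $u\prec v$, the player accepts $u$ when available and accepts $v$ only after accepting $u$. This earns $4\cdot\frac14=1$, which is the most possible. If $v\prec u$, accepting $v$ is worth $\frac12\cdot4-\frac12\cdot4=0$. Hence $U(\theta_{uv},l)=[u\prec v]$.

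Welfare functions are submodular, and $\theta_{uv}$ is not. We must therefore both combine such tests and realize them with a concave benefit function. Each added VO multiplies $N!$ by about $N$, so we can afford very few of them.

### 4.2 The General Construction

Let $\mathcal M=\{1,\dots,n\}$ with $n\ge2$. An *order formula* of depth $d\ge1$ is a complete binary tree of depth $d$. Its leaves are comparisons $[u\prec v]$ of distinct members of $\mathcal M$, and its internal nodes are arbitrary two-input Boolean gates. Gates may ignore their inputs, so shallower formulas and constants can be padded to this form.

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $F_1,\dots,F_J$ be order formulas of depth $d$, let $0<\delta<1$, and let the integers $\kappa,N$ satisfy*
$$\kappa\ge C_1\big(d+\log(nJ/\delta)\big),\qquad n+C_2\kappa^5\le N\le2^\kappa.$$
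*Then there are $N$ VOs including $\mathcal M$, with fixed parameters and $T=1$, constants $\alpha$ and $\mu>0$, and benefit functions $f_z$ for $z\in[0,1]^J$, such that:*

*(i) $f_z$ is piecewise linear with at most $2^\kappa+1$ pieces, and depends affinely on $z$;*

*(ii) under every $f_z$, all VOs have type 2;*

*(iii) under every $f_z$ and for every order $\sigma$ of $\mathcal M$,*
$$\sum_jz_jF_j(\sigma)-\delta\ \le\ \max_{l:\ l|_{\mathcal M}=\sigma}\frac{U_0^l-\alpha}{\mu}\ \le\ \sum_jz_jF_j(\sigma).$$

*For $z\in\{0,1\}^J$, the instance is rational and computable in time $2^{O(\kappa)}$.*

Take $J=1$ and $z=1$. If some order satisfies $F_1$, then every optimal bargaining sequence restricts to such an order.

## 5 Lower Bounds for Exact Sequencing

### 5.1 Dynamic and Linear Programs

We can now state the main result.

**Theorem 2.** *For every sufficiently large $N$, there are parameters for $N$ VOs with $T=1$ such that every linear formulation and every monotone dynamic program has size at least*
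$$N!\cdot2^{-O(N^{5/6}\log^2N)}.$$
*This holds even if correctness is required only for piecewise-linear benefit functions with $2^{O(N^{1/6})}$ pieces under which all VOs have type 2. The same statement holds with $N^{O(1)}$ pieces and the bound $(N!)^{1-o(1)}$.*

By Propositions 1 and 2, the best worst-case size in both models is therefore $N!$ up to a factor $2^{o(N)}$. In particular, size $N!/1.001^N$ is impossible.

### 5.2 Unrestricted Algorithms

Theorem 2 does not cover methods such as branch and bound, whose steps depend on the benefit function. The next result applies to all deterministic algorithms.

**Theorem 3.** *Consider instances with $T=1$, only type 2 VOs, rational parameters, and an explicitly given rational piecewise-linear benefit function. Suppose a deterministic algorithm finds an optimal sequence in time $\tau(N)$ times a polynomial in the input length.*

*(i) If $\tau(N)=(N!)^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$, then satisfiability of polynomial-size Boolean formulas in $\nu$ variables is decidable in time $2^{(1-\varepsilon+o(1))\nu}$.*

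*(ii) If $\tau(N)=N!/2^{\log^7N}$, then NEXP does not have polynomial-size formulas.*

Theorem 3 is a barrier and does not prove that such algorithms are impossible. To our knowledge, the conclusion of (ii) is open.

## 6 Lower Bound for Approximate Sequencing

A *reduced-set rule with $K$ types* gives each VO one of $K$ types, by any procedure that may inspect the whole instance. It then searches a list of sequences that depends only on the vector of types. OVBS is such a rule with $K=3$. A rule *guarantees $\rho$* if its list always contains a sequence with $U_0^l\ge\rho U_0^{\max}$.

One arbitrary sequence guarantees $1/2$. Indeed, accepting the available members of a welfare-maximizing set earns at least half its welfare, by submodularity [20, Lemma 2.2]. Any larger fixed guarantee needs superexponentially many sequences.

**Theorem 4.** *For every $\rho\in(1/2,1]$ there is $c>0$ such that the following holds for all large $N$. If a reduced-set rule with at most $N^c$ types guarantees $\rho$ on all instances with $N$ VOs and $T\le2^N$, then it searches at least $N^{cN}$ sequences on some instance.*

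## 7 Conclusion

Within monotone dynamic programs and linear formulations, OVBS can be improved by a factor of order $2^N$, and by no further exponential factor. Theorems 2 and 3 concern exact optimization. Their instances have specially designed benefit functions and very small payoff differences.

Two questions remain. Does a factorial bound hold for a fixed benefit function, such as the function $x^{0.3}$ used in [1]? Does Theorem 4 extend from reduced-set rules to approximate linear formulations?

## References

[1] H. Yu, M. H. Cheung, and J. Huang, "Cooperative Wi-Fi deployment: A one-to-many bargaining framework," arXiv:1608.01827, 2016.

[2] M. Held and R. M. Karp, "A dynamic programming approach to sequencing problems," *J. SIAM*, 1962.

[3] L. Gao, G. Iosifidis, J. Huang, L. Tassiulas, and D. Li, "Bargaining-based mobile data offloading," *IEEE JSAC*, 2014.

[4] S. Moresi, S. C. Salop, and Y. Sarafidis, "A model of ordered bargaining with applications," working paper, 2008.

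[5] J. Münster and M. Reisinger, "Sequencing bilateral negotiations with externalities," ECONtribute Discussion Paper 096, 2021.

[6] S. Agrawal, J. Sethuraman, and X. Zhang, "On optimal ordering in the optimal stopping problem," arXiv:1911.05096.

[7] E. J. Kim and D. Gonçalves, "On exact algorithms for permutation CSP," arXiv:1203.2801.

[8] OpenAI, "The Exponential Time Hypothesis is false," preprint, October 2026.

[9] Claude (Anthropic), "A $2^{o(n)}$ time algorithm for 3-SAT," preprint, October 2026.

[10] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *ACM EC*, 2021.

[11] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams, "Simulating branching programs with edit distance and friends," *STOC*, 2016.

[12] R. Williams, "Nonuniform ACC circuit lower bounds," *J. ACM*, 2014.

[13] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *JCSS*, 1991.

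[14] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, 2015.

[15] M. Braverman and A. Moitra, "An information complexity approach to extended formulations," *STOC*, 2013.

[16] G. Braun and S. Pokutta, "Common information and unique disjointness," *FOCS*, 2013.

[17] M. Pătraşcu, "Unifying the landscape of cell-probe lower bounds," *SIAM J. Comput.*, 2011.

[18] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," *STOC*, 2010.

[19] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Operations Research*, 1990.

[20] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, 2011.

[21] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," *Hawaii Int. Conf. on System Sciences*, 1971.

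[22] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

## Appendix A: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Give the last step weight 1 and pass weights backward. A combination step passes its weight, multiplied by the corresponding coefficient, to each argument. A maximum step splits its weight into two nonnegative variables, one for each argument. Every earlier step has the sum of the weights it receives. These conditions define a polyhedron with $2R$ inequalities, on which all weights are nonnegative.

Let the objective be the weighted sum of the affine steps. Start with the output value and, from last to first, replace each other step by its weighted arguments. The sum never increases. It stays constant if every maximum sends all its weight to a larger argument. Hence the optimum equals the output. ∎

**Proof of Proposition 2.** There are $N!/i!$ suffixes $(l_{i+1},\dots,l_N)$, and each determines a table $W_i$ with $2^i$ entries. For $i<N$, an entry costs one maximum and one average by (1). The number of entries is at most $\sum_iN!\,2^i/i!<e^2N!$. Comparing the final payoffs takes $N!-1$ more maxima, and $e^2+1<9$. ∎

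## Appendix B: Preliminary Lemmas I

The first lemma evaluates formulas with an unrestricted set function. The second realizes such functions with one concave benefit function.

**Lemma 1.** *Let $F_1,\dots,F_J$ be order formulas of depth $d$, with $J=2^\lambda$, and put $s=\lambda+4d$. There are a set $\mathcal C$ of $s+1$ new VOs, a constant $\alpha_0$, and set functions $g_z$ on $\mathcal M\cup\mathcal C$, affine in $z\in[0,1]^J$, such that:*

*(i) for every $\sigma$, we have $\max_{l|_{\mathcal M}=\sigma}U(g_z,l)=\alpha_0+\frac1{2J}\sum_jz_jF_j(\sigma)$;*

*(ii) $|g_z|\le\Gamma$ for some $\Gamma=n2^{O(s)}$;*

*(iii) $g_z(S)$ is determined by $S\cap\mathcal C$ and $|S\cap\mathcal M|$, together with $S\cap\mathcal M$ when this set has at most two elements.*

**Proof.** *Part A: Evaluating the formulas.* Create $\lambda$ selector VOs, followed by four VOs $\xi_i^0,\xi_i^1,\beta_i,\gamma_i$ for each $i=1,\dots,d$. Call these $c_1,\dots,c_s$, in the order listed. A sequence is *standard* if it consists of $c_1,\dots,c_s$ followed by an order $\sigma$ of $\mathcal M$. We identify each new VO with its acceptance indicator. All of them except the $\beta_i$ are called *coins*.

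For each formula node $p$ and bit $b$, we define a set function $h_{p,b}$. At a leaf $[u\prec v]$, put
$$h_{p,1}=\theta_{uv}(S\cap\mathcal M),\qquad h_{p,0}=\theta_{vu}(S\cap\mathcal M).$$
At a node $p$ of depth $i-1$, with gate $G_p$ and children $p(0),p(1)$, put
$$h_{p,b}=8\beta_i\,[G_p(\xi_i^0,\xi_i^1)=b]\,\big(2h_{p(\gamma_i),\,\xi_i^{\gamma_i}}-1\big).$$
Here the $\xi$'s guess the values of the children, $\beta_i$ bets on the guesses, and $\gamma_i$ selects a guess to check. By induction, $|h_{p,b}|\le\Lambda:=4\cdot24^d$.

Suppose the sequence is standard and every available coin is accepted. We claim that the game with reward $h_{p,b}$ has value $[p\text{ evaluates to }b]$. At leaves this is Example 1. At an internal node, let $t_0,t_1$ indicate whether the two guesses are correct. By induction and averaging over $\gamma_i$, the value just after deciding $\beta_i$ is
$$8\beta_i\,[G_p(\xi_i^0,\xi_i^1)=b]\,(t_0+t_1-1).$$
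Betting is profitable exactly when both guesses are correct and $p$ evaluates to $b$, and it then earns 8. The probability that both guesses are correct and $\beta_i$ is available is $1/8$. This proves the claim.

Let $j$ be the index encoded by the selectors, and let $p_j$ be the root of $F_j$. Define
$$h_z=z_jh_{p_j,1}+2\Lambda\sum_{\text{coins }c}\big(c-\tfrac12\big).$$
Adding a coin never decreases $h_z$. By (P2), we may assume all available coins are accepted, and then the last sum has mean zero. Therefore $U(h_z,l)\le\Lambda$ for every $l$, and
$$U(h_z,l)=\frac1J\sum_jz_jF_j(\sigma)\quad\text{for standard }l.\tag{2}$$

*Part B: Rewarding standard sequences.* Call a set *regular* if it has the form $\{c_1,\dots,c_i\}$ with $0\le i\le s$, or contains all of $c_1,\dots,c_s$. Put $e(S)=|S\cap\mathcal M|$ for regular $S$, and $e(S)=-n$ otherwise.

Suppose an acceptance makes a regular set irregular. The regular set then contained no member of $\mathcal M$, and regularity can be restored only by accepting some missing $c_i$. That VO has already passed, or will be unavailable with probability $1/2$. The acceptance is thus worth at most $n/2-n/2=0$, which rejecting everything also achieves. So some optimal policy always keeps its set regular.

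Such a policy can accept $u\in\mathcal M$ only if $c_1,\dots,c_s,u$ arrive in this order and are all available. Accepting whenever regularity permits achieves this for every $u$ at once. Consequently, $U(e,l)=n2^{-s-1}$ for standard $l$, and $U(e,l)\le(n-1)2^{-s-1}$ otherwise.

*Part C: Combining the games.* Add one more VO $c_0$. Put $K_1=2^{s+1}\Lambda$ and $K_2=nK_1+(s+1)\Lambda$, and define
$$g_z(S)=\begin{cases}h_z(S),&c_0\notin S,\\ K_1e(S\setminus\{c_0\})+K_2,&c_0\in S.\end{cases}$$
Since $|h_z|\le(s+1)\Lambda$, adding $c_0$ never decreases $g_z$. Let $l'$ be $l$ without $c_0$. Applying (P2) and conditioning on the availability of $c_0$ gives
$$U(g_z,l)\le\tfrac12U(h_z,l')+\tfrac12\big(K_1U(e,l')+K_2\big),$$
with equality when $c_0$ comes first.

Put $\alpha_0=(n\Lambda+K_2)/2$. If $l'$ is standard, the right side is the value in (i), by (2). Otherwise it is at most $\frac12\Lambda+\frac12((n-1)\Lambda+K_2)=\alpha_0$. This proves (i). Property (ii) holds with $\Gamma=2K_2$, and (iii) follows from the definitions. ∎

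**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $L=2^\kappa$ with $\kappa\ge2$. Let $V$ be a set of VOs with positive integer weights satisfying $a(V)<L$, and let $|V|+C\kappa^5\le N\le L$.*

*One can add a set $V'$ of $N-|V|$ VOs and fix all VO parameters and a constant $x_0$ so that the following holds. Every $G:\{0,\dots,L-1\}\to[0,1]$ has a benefit function $f_G$, affine in $G$ and with at most $L+1$ linear pieces, under which all VOs have type 2. With $g(S)=G(a(S))$ for $S\subseteq V$:*

*(i) $U_0^l\le x_0+L^{-3}U(g,l|_V)$ for every $l$;*

*(ii) $U_0^l\ge x_0+L^{-3}U(g,l|_V)-L^{-4}$ if $l$ lists $V$ before $V'$.*

**Proof.** The sequence $G(i)-i^2$ is concave. We store it in $f_G$ and use the new VOs to pay back the term $i^2$.

*Part A: Computing a square.* For $0\le j,k<\kappa$, introduce unknowns $y_j,\bar y_j,p_{jk},e_{jk}$. There are at most $4\kappa^2$ of them. Divide $V'$ as evenly as possible among the unknowns. Given a set $S$, let each unknown equal the number of its VOs in $S$. Put $a_v=0$ on $V'$, and consider the equations
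$$y_j+\bar y_j=1,\qquad a(S)+\sum_j2^j\bar y_j=L-1,\qquad \bar y_j+\bar y_k+2p_{jk}+e_{jk}=2.\tag{3}$$

Put $r_v=2^{j+k}$ for the VOs of $p_{jk}$, and $r_v=0$ for all others. Then $r(S)\le L^3$ for every $S$. If (3) holds, the $y_j$ are the binary digits of $a(S)$ and $p_{jk}\le y_jy_k$, so $r(S)\le a(S)^2$. For each value of $a(S)$, taking $p_{jk}=y_jy_k$ gives a 0/1 solution with $r(S)=a(S)^2$. We call it the *tight solution*.

Every coefficient in (3) is nonnegative and at most the right side of its equation. Each right side is less than $L$, so each left side is less than $NL\le L^2$. Multiply the equations by $1,L^2,L^4,\dots$ and add them. By uniqueness of base-$L^2$ expansions, (3) is equivalent to one equation $w(S)=w^*$, with integers
$$1\le w_v\le w^*=2^{O(\kappa^3)}.$$

*Part B: The instance.* Set
$$x_0=2Lw^*,\qquad X_v=2Lw_v+a_v,\qquad Q_v=-2X_v+L^{-3}r_v.$$
Let $\phi$ interpolate linearly between $(0,0)$ and the points
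$$\big(x_0+i,\ x_0+L^{-3}(G(i)-i^2)\big),\qquad i=0,\dots,L-1,$$
and continue with slope $-1$. Its first slope is at least 1. Its slope between $x_0+i$ and $x_0+i+1$, for $i\le L-2$, lies in $[-(2i+2)L^{-3},-2iL^{-3}]$. Hence $\phi$ is concave.

The function $f_G(x)=\phi(x)+2x$ is therefore a benefit function, and it is affine in $G$. The welfare is
$$\Psi(S)=\phi(X(S))+L^{-3}r(S).$$
We have $\phi\ge0$ on $[0,x_0+L-1]$, and every $X_v$ lies in this interval. Thus $\Psi(\{v\})\ge0$. Also $Q_v<0$, so all VOs have type 2.

*Part C: The payoff.* If $w(S)\ne w^*$, then $X(S)\le x_0-L-1$ or $X(S)\ge x_0+2L$. In either case $\phi(X(S))\le x_0-L$, so $\Psi(S)\le x_0$. If $w(S)=w^*$, then
$$\Psi(S)=x_0+L^{-3}\big(G(a(S))-a(S)^2+r(S)\big).$$
Hence $\Psi(S)\le x_0+L^{-3}g(S\cap V)$ for all $S$, with equality at tight solutions. Now (P1) gives (i).

For (ii), play optimally for $g$ on $V$. Then accept one available VO for each unknown that equals 1 in the tight solution. This fails with probability at most $4\kappa^2\,2^{-\lfloor C\kappa^3/4\rfloor}$. After a failure, the accepted set is contained in a solution of (3), so $X(S)\le x_0+L-1$ and $\Psi(S)\ge0$. A failure therefore costs at most $x_0+1=2^{O(\kappa^3)}$. For a sufficiently large absolute constant $C$, the expected loss is at most $L^{-4}$. ∎

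## Appendix C: Proof of Theorem 1

Pad $J$ to a power of two with formulas of weight zero, and apply Lemma 1. With $D=n^3+1$, assign the weights
$$a_u=1+uD+u^2D^2\quad(u\in\mathcal M),\qquad a_{c_i}=2^iD^3\quad(0\le i\le s).$$
The number $a(S)$ determines $S\cap\mathcal C$. It also determines the size, the sum, and the sum of squares of $S\cap\mathcal M$, because each is less than $D$. These three numbers determine $S\cap\mathcal M$ when it has at most two elements. By Lemma 1(iii), $g_z(S)$ is therefore a function of $a(S)$.

For $C_1$ large, $a(\mathcal M\cup\mathcal C)<L=2^\kappa$ and $s+1\le\kappa$. Define $G_z(i)$ by decoding $i$ in this way and evaluating $\frac12+g_z/(2\Gamma)$ on the decoded data. Put $G_z(i)=0$ if the data specify no valid subset of $\mathcal C$, no valid size, or, for size at most two, no valid subset of $\mathcal M$. Then $G_z$ is affine in $z$ and takes values in $[0,1]$.

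Apply Lemma 2 with $V=\mathcal M\cup\mathcal C$ and $G=G_z$, taking $C_2=C+1$. This gives (i) and (ii). Together with Lemma 1(i), it gives (iii) with
$$\alpha=x_0+L^{-3}\Big(\frac12+\frac{\alpha_0}{2\Gamma}\Big),\qquad \mu=\frac{1}{4\Gamma JL^3}.$$
The error is $L^{-4}/\mu=4\Gamma J/L$, which is at most $\delta$ for $C_1$ large. Every step of the construction takes time $2^{O(\kappa)}$. ∎

## Appendix D: Preliminary Lemmas II

**Lemma 3.** *The map $\operatorname{rk}(\sigma)=\sum_{u<v}(v-1)!\,[u\prec v]$ is a bijection from the orders of $\mathcal M$ to $\{0,\dots,n!-1\}$. Each of its binary digits has an order formula of depth $O(\log n)$, constructible in polynomial time.*

**Proof.** Build $\sigma$ by inserting $1,2,\dots,n$ in turn. The number of $u<v$ preceding $v$ is the insertion position of $v$, and it ranges freely over $\{0,\dots,v-1\}$. These positions are the digits of $\operatorname{rk}(\sigma)$ in the factorial number system.

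The sum has $O(n^2)$ terms of $O(n\log n)$ bits, and each bit is a comparison or zero. Carry-save addition reduces the terms to two in depth $O(\log n)$. Carry-lookahead addition adds those two in depth $O(\log n)$. ∎

Let $\Sigma$ be an alphabet of size $K=2^k$, with $k\ge1$. For $x\in\Sigma^m$ and $B=(B_1,\dots,B_m)$ with $B_i\subseteq\Sigma$, let $\operatorname{miss}(x,B)$ count the indices $i$ with $x_i\notin B_i$.

**Lemma 4.** *Let $\eta\le1/(24k)$, and let $M(x,B)=\sum_{w=1}^Ru_w(x)v_w(B)$ with all $u_w,v_w\ge0$. Suppose $|M-1|\le\eta$ when $\operatorname{miss}=0$, and $M\le\eta$ when $\operatorname{miss}=1$. Then*
$$R\ge\big(K/(304k)\big)^m.$$

**Proof.** We may assume $R\le K^m$.

*Part A: Two entropy bounds.* Let $\Omega$ be the set of pairs with no miss, so $|\Omega|=(K2^{K-1})^m$. Draw $(x,B,w)$, with $(x,B)\in\Omega$, with probability proportional to $u_w(x)v_w(B)$. Each pair $(x,B)$ has probability at most $2/|\Omega|$. Its Shannon entropy therefore satisfies $H(x,B)\ge m(k+K-1)-1$. Since $H(x)\le mk$, $H(B)\le mK$, and $H(w)\le\log R$,
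$$H(x\mid B,w)\ge m(k-1)-1-\log R,$$
$$H(B\mid x,w)\ge m(K-1)-1-\log R.$$

Choose an index $i$ uniformly and independently, and put $\tau=(i,w,x_{<i},B_{>i})$. Apply the chain rule forward for $x$ and backward for $B$, and drop conditions. This gives
$$H(x_i\mid\tau)\ge k-2-\frac{\log R}{m},\qquad H(B_i\mid\tau)\ge K-2-k.\tag{4}$$

Let $A_\tau=\{a\in\Sigma:\Pr(a\in B_i\mid\tau)\ge3/4\}$. A bit with mean at least $3/4$ has entropy below $5/6$. Subadditivity therefore gives $H(B_i\mid\tau)\le K-\mathbb E|A_\tau|/6$. By (4), $\mathbb E|A_\tau|\le6(k+2)\le18k$.

*Part B: The symbol $x_i$ usually lies in $A_\tau$.* Fix $\tau$. The constraints $x_j\in B_j$ restrict only $B$ when $j<i$, and only $x$ when $j>i$. Sum $u_w$ and $v_w$ over their unfixed coordinates other than $i$, subject to these constraints. This gives functions $\bar u(a)$ and $\bar v(Y)$, and the conditional law of $(x_i,B_i)$ is proportional to $\bar u(a)\bar v(Y)[a\in Y]$.

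Let $s_0(\tau)$ and $s_1(\tau)$ be the sums of $\bar u(a)\bar v(Y)$ over pairs with $a\in Y$ and with $a\notin Y$, respectively. For $\tau$ of positive probability, put $\varepsilon_\tau=s_1/(s_0+s_1)$.

For fixed $i$, the probability of $\tau$ is proportional to $s_0(\tau)$, and $\sum_\tau s_0(\tau)\ge(1-\eta)|\Omega|$. Also, $\sum_\tau s_1(\tau)$ is the sum of $M$ over the pairs whose only miss is at $i$. There are exactly $|\Omega|$ such pairs. Thus
$$\mathbb E\varepsilon_\tau\le\eta/(1-\eta)\le2\eta.$$

Given $\tau$, the law of $(x_i,B_i)$ is a product law conditioned on an event of probability $1-\varepsilon_\tau$. Each marginal is therefore within total variation distance $\varepsilon_\tau$ of the corresponding factor. Independent draws $a,Y$ from the two marginals satisfy $\Pr(a\notin Y)\le3\varepsilon_\tau$. By the definition of $A_\tau$, they also satisfy $\Pr(a\notin Y)\ge\frac14\Pr(a\notin A_\tau)$. Averaging over $\tau$,
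$$\Pr(x_i\notin A_\tau)\le24\eta\le1/k.$$

*Part C: Conclusion.* Describe $x_i$ by first stating whether it lies in $A_\tau$. By Jensen's inequality,
$$H(x_i\mid\tau)\le1+\log(1+\mathbb E|A_\tau|)+k\Pr(x_i\notin A_\tau)\le2+\log(19k).$$
Comparing with (4) gives $(\log R)/m\ge k-\log(304k)$. ∎

## Appendix E: Proof of Theorem 2

By Proposition 1, it suffices to treat a linear formulation $(P,\omega)$ of size $R$.

*Part A: The instances.* Fix an integer $k$ with $\log N\le k\le\lceil N^{1/6}\rceil$. For a sufficiently large integer constant $C_3$, set
$$\kappa=C_3k,\quad n=N-\lceil C_2\kappa^5\rceil,\quad m=\Big\lfloor\frac{\log n!}{k}\Big\rfloor,\quad \delta=\frac1{192k}.$$
Split the lowest $mk$ bits of $\operatorname{rk}(\sigma)$ into $m$ blocks, obtaining $x(\sigma)\in\Sigma^m$ with $\Sigma=\{0,1\}^k$. By Lemma 3, every $x\in\Sigma^m$ occurs.

For all $i,i'\le m$ and $a,a'\in\Sigma$, let
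$$F_{i,i',a,a'}=[x_i=a]\,[x_{i'}=a'].$$
These are $J=2^{O(k)}$ order formulas of depth $O(\log N)$, so Theorem 1 applies. Write $F(x)$ for the vector of their values and $\Psi_z$ for the welfare under $f_z$. The function $\omega_y(z)=(\omega(y,\Psi_z)-\alpha)/\mu$ is affine in each of $y$ and $z$. For every $z\in[0,1]^J$,
$$\max_x\langle F(x),z\rangle-\delta\ \le\ \max_{y\in P}\omega_y(z)\ \le\ \max_x\langle F(x),z\rangle.\tag{5}$$

*Part B: A point of $P$ for each $x$.* Put $z^x=\frac14\mathbf 1+\frac12F(x)$, and let $y_x$ maximize $\omega_y(z^x)$ over $P$. On the cube $\|z-z^x\|_\infty\le1/4$, the coordinates selected by $F(x)$ are at least $1/2$, and all others are at most $1/2$. Every $F(x')$ selects exactly one coordinate for each $(i,i')$. Hence $x$ attains the maximum in (5) throughout this cube.

The affine function $\Delta(z)=\omega_{y_x}(z)-\langle F(x),z\rangle$ is thus at most 0 on the cube and at least $-\delta$ at its center. Its gradient has $\ell_1$ norm at most $4\delta$. Every point of $[0,1]^J$ is within $\ell_\infty$ distance $3/4$ of $z^x$, so
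$$|\omega_{y_x}(z)-\langle F(x),z\rangle|\le4\delta\quad\text{for all }z\in[0,1]^J.\tag{6}$$

*Part C: A valid inequality for each $B$.* Define $z^B\in[0,1]^J$ by
$$z^B_{i,i',a,a'}=\frac12-\frac12\Big(\frac1m-[a\notin B_i]\Big)\Big(\frac1m-[a'\notin B_{i'}]\Big).$$
Summing over $(i,i')$ gives
$$2\langle F(x),z^B\rangle=m^2-\big(1-\operatorname{miss}(x,B)\big)^2.$$

By (5), the affine function $y\mapsto m^2-2\omega_y(z^B)$ is nonnegative on $P$. By Farkas' lemma, it agrees on $P$ with a nonnegative constant plus a nonnegative combination of the $R$ slacks. Therefore
$$M(x,B)=m^2-2\omega_{y_x}(z^B)$$
is a sum of $R+1$ nonnegative product terms. By (6), it differs from $(1-\operatorname{miss}(x,B))^2$ by at most $8\delta=1/(24k)$.

Lemma 4 now gives
$$\log(R+1)\ge mk-m\log(304k)\ge\log N!-O\Big(k^5\log N+\frac{N\log N\log k}{k}\Big).$$
Here we used $mk\ge\log n!-k$ and $\log N!-\log n!\le(N-n)\log N$.

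The benefit functions have $2^{O(k)}$ pieces. The choices $k=\lceil N^{1/6}\rceil$ and $k=\lceil\log N\rceil$ give the two stated bounds. ∎

## Appendix F: Proof of Theorem 3

Let $\varphi$ be a polynomial-size formula in $\nu$ variables, with $\nu$ large. It can be rewritten in polynomial time with depth $O(\log\nu)$ [21]. Let $n$ be the least integer with $n!\ge2^\nu$. Then $n!<n2^\nu$ and $\log n=\Theta(\log\nu)$.

Substitute the lowest $\nu$ bits of $\operatorname{rk}(\sigma)$ for the variables of $\varphi$. By Lemma 3, this gives an order formula $F$ of depth $O(\log\nu)$ that is satisfiable exactly when $\varphi$ is.

Apply Theorem 1 with $J=1$, $z=1$, $\delta=1/2$, and $\kappa=\Theta(\log\nu)$. In polynomial time we obtain an instance with $N=n+O(\log^5\nu)$, so that
$$N!\le2^{\nu+O(\log^6\nu)}.$$
If $F$ is satisfiable, every optimal sequence restricts to an order satisfying $F$. Finding one optimal sequence and evaluating $F$ on it therefore decides whether $\varphi$ is satisfiable. This proves (i).

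Under the assumption of (ii), the running time is $2^{\nu-\Omega(\log^7\nu)}$ for every polynomial size bound. Williams [12] proves that if, for every $c$, satisfiability of size-$\nu^c$ formulas is decidable in deterministic time $2^\nu/\nu^{\omega(1)}$, then NEXP does not have polynomial-size formulas. This proves (ii). ∎

## Appendix G: Proof of Theorem 4

Choose $\eta\in(0,1/2)$ with $\frac12+\eta<\rho(1-\eta)$, and an integer $b$ with $2^{-b}\le\eta$.

We use Schulman's tree codes [22]. There is an alphabet size $q=q(b,\eta)$ such that, for every $m$, the edges of the complete $b$-ary tree of depth $m$ can be labeled with the following property. Two paths that split at a node have equal labels on at most $\eta j$ of the next $j$ levels, for every $j$. In particular, sibling edges have distinct labels.

*Part A: The instance.* Let $m=\lfloor N/q\rfloor$. Create one VO for each pair (level, label), and pad to $N$ VOs. Each root-to-leaf path defines a set of $m$ VOs. Call a set *feasible* if it is contained in such a set.

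For each infeasible set $E$, create a period with
$$X_v^E=[v\in E],\qquad f_E(x)=x+N\min\{x,|E|-1\}.$$
Put $Q_v=1-(N+1)\cdot\#\{\text{infeasible }E\ni v\}$. Then
$$\Psi(S)=|S|-N\cdot\#\{\text{infeasible }E\subseteq S\}.$$
Infeasible sets and all their supersets have welfare at most 0, so some optimal policy always stays feasible.

Suppose the VOs arrive level by level. The player can walk down the tree, accepting the first available child label. If none is available, it moves to any child without accepting. Hence $U_0^{\max}\ge(1-\eta)m$.

*Part B: Other sequences.* Let $I(l)$ be the length of the longest subsequence of $l$ with strictly increasing levels. We show that
$$U_0^l\le\tfrac12\big((1+\eta)m+I(l)\big).\tag{7}$$

Run an optimal feasible policy. Define the *frontier* to be the deepest node common to all paths containing the accepted set. It starts at the root and only moves down. Call a VO *pinned* if, on arrival, it lies on the path from the root to the frontier. Let $Y$ count the accepted VOs that are not pinned.

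Suppose an acceptance moves the frontier from depth $i$ to depth $i'$. Just before it, two paths containing the accepted set split at depth $i$. That set therefore had at most $\eta(i'-i)$ VOs in levels $i+1,\dots,i'$. All later acceptances in those levels are pinned.

The only other unpinned acceptance in those levels can be the VO that caused the move. Over all moves, these exceptional VOs have strictly increasing levels, so there are at most $I(l)$ of them. The same distance bound applies to the levels below the final frontier. Thus $Y\le\eta m+I(l)$.

Each level contains at most one pinned VO. It contains none if it has an unpinned accepted VO, since that VO is then the path's label at this level. So at most $m-Y$ VOs are pinned. Whether a VO is pinned is decided before its availability is seen. Therefore $U_0^l\le\mathbb EY+\frac12\mathbb E(m-Y)$, which proves (7).

*Part C: Counting.* By (7) and the choice of $\eta$, a sequence achieving the fraction $\rho$ has $I(l)\ge j:=\lceil\eta m\rceil$. Rename the VOs uniformly at random. A fixed sequence then satisfies $I(l)\ge j$ with probability at most $\binom Nj/j!\le2^N/j!$.

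The union of the lists that the rule uses on the renamed instances must therefore contain at least $j!/2^N$ sequences. There are at most $N^{cN}$ type vectors, and $j!=N^{(\eta/q-o(1))N}$. With $c=\eta/(3q)$, one of these lists has at least $N^{cN}$ sequences for all large $N$. ∎
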